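# On the number of prototypes needed to replace local relevance terms by shared metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the metric parameters of a large-margin classifier with $p$ prototypes and local relevance terms can be reduced. The classifier is to be reproduced on all inputs of norm at most $B$ and margin at least $\rho$, with one auxiliary constant input allowed. Put $k=B^2/\rho$. For any fixed number $q<p$ of relevance profiles and large $k$, the worst case takes $\exp(\Theta(k\ln(2+p/k)))$ prototypes. If the profiles are linear combinations of $q$ basis profiles, and $p$ exceeds a fixed power of $k$, then polynomial size becomes possible when $q$ reaches order $k^2\ln p$, up to a factor $\ln k$.

## 1 Introduction

Learning vector quantization (LVQ) represents each class by a few prototypes and labels an input by the closest one. Relevance learning adds an adaptive weight for each input dimension [10]. One such relevance profile may serve the whole network, or there may be one for each class or each prototype. Dimensionality-independent margin bounds are known for the Euclidean metric [5] and for a global profile [9]. Hammer, Schleif and Villmann [8] gave such a bound for prototype-wise profiles. It is polynomial in the number $p$ of prototypes, the radius $B$ of the data and the inverse margin $1/\rho$.

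The local model has $p$ times as many metric parameters as the global one, so a natural improvement is to share them. Class-wise profiles are already mentioned in [8], and several metric learning schemes combine all local metrics from a small basis [15, 17]. A large-margin classifier tolerates small changes of its metrics. One might therefore hope that every classifier covered by the bound of [8] can be realized with a few shared profiles and moderately more prototypes.

We will show how far this is possible if the classifier must be reproduced on all points of margin at least $\rho$. Put $k=B^2/\rho$. Given one auxiliary constant input, a single Euclidean metric and $\exp(O(k\ln(2+p/k)))$ prototypes always suffice. For every fixed number $q<p$ of profiles and large $k$, the order of this exponent cannot be improved. In particular, three prototypes with their own profiles can require exponentially many prototypes with class-wise profiles.

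We then let the number $q$ of basis profiles grow, assuming that $p$ is at least a fixed power of $k$. With $O(k^2\ln p)$ basis profiles, no additional prototype is needed. Any polynomial bound on the number of prototypes requires $\Omega(k^2\ln p/\ln k)$ basis metrics, even if these are full matrices. The main tool is a way to remove the metrics from a network without adding prototypes.

## 2 Prototype-based networks

A network consists of prototypes $w^1,\dots,w^p\in\mathbb R^n$ with class labels $\pm1$, and of profiles $\lambda^1,\dots,\lambda^p$ with nonnegative entries summing to one. Prototype $r$ has the distance

$$d_r(x)=\|x-w^r\|^2_{\lambda^r}=\sum_i\lambda^r_i\,(x_i-w^r_i)^2$$

from an input $x$. The input receives the class of the *winner*, the smallest index which minimizes $d_r(x)$. The *margin* of $x$ is the absolute difference between the smallest distances in the two classes. As in [8], inputs and prototypes have Euclidean norm at most $B$. We assume $k=B^2/\rho\ge1$.

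Squares and square roots of vectors are taken componentwise. We write $e^i$ for the unit vectors and $v=v_+-v_-$ for the decomposition of a vector into its positive and negative parts.

### 2.1 Shared metrics

The *rank* of a network is the dimension of the linear span of its profiles. A global profile gives rank one, and class-wise profiles give rank at most two. Any network whose profiles are taken from, or linearly combined from, $q$ given profiles has rank at most $q$.

A network $g$ on $\mathbb R^{n+1}$ *reproduces* a network $f$ on $\mathbb R^n$ if $g(x,0)=f(x)$ whenever $\|x\|\le B$ and $x$ has margin at least $\rho$ under $f$. The auxiliary coordinate supplies an additive offset for each distance. We impose no margin or norm condition on $g$. Lower bounds in this model also hold without the auxiliary coordinate.

Let $P_q(p,k)$ be the least $P$ such that every $f$ with at most $p$ prototypes, in any dimension, is reproduced by a network of rank at most $q$ with at most $P$ prototypes. By scaling, it depends on $B$ and $\rho$ only through $k$. It is nondecreasing in $p$ and $k$ and nonincreasing in $q$. For $p\le q$ it is at most $p$.

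Adding the same function to all distances does not change the winner. We call the resulting functions *scores*. Since profiles sum to one, their differences in a network of rank $q$ span a space of dimension $q-1$. After subtracting $\langle\lambda^1,x^2\rangle$, a network of rank at most $q$ therefore has scores

$$D_j(x)=\langle a_j,Mx^2\rangle+\ell_j(x)+\beta_j,\qquad j=1,\dots,P,\tag{1}$$

where $M$ is a matrix with $q-1$ rows, $\ell_j$ is linear and $\beta_j$ is constant.

### 2.2 Representation ability

The number of Euclidean prototypes needed for a given classification has been studied for Boolean functions [2, 6, 7]. The closest work is that of DiCicco, Podolskii and Reichman [6], who derive exponential lower bounds from a connection to the min-plus threshold functions of [11]. These results cannot separate local from global relevances. On Boolean inputs $x^2=x$, so all scores (1) are affine. We are not aware of earlier lower bounds in terms of the margin and the number of shared metrics.

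We use Carathéodory's theorem, the inequalities of Hoeffding and Pinsker, Turán's bound for independent sets, and the following three results.

**(T)** Any family of at least $(R-1)(d+1)+1$ points of $\mathbb R^d$ can be partitioned into $R$ parts whose convex hulls have a common point (Tverberg [16]).

**(H)** Two subsets of $\{\pm1\}^m$, each of density at least $\alpha$, have Hamming distance at most $\sqrt{2m\ln(1/\alpha)}$. This follows by applying both tails of the bounded differences inequality [13] to the distance from the first set.

**(A)** There is an absolute $c_0>0$ such that every real $H\times H$ matrix with unit diagonal and off-diagonal entries of modulus at most $\epsilon$, where $1/(2\sqrt H)\le\epsilon<1/4$, has rank at least $c_0\ln H/(\epsilon^2\ln(1/\epsilon))$ (Alon [1], Theorem 1.1).

## 3 Sharing of relevance profiles

### 3.1 One global metric

We first bound what local relevances can save. The idea is to quantize the input and replace each $d_r$ by its tangent plane at the code vector. As in entropy-constrained vector quantization [4], the quantizer is charged for the length of its description.

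Put $h^2=\rho/2$ and $K=\lfloor2k\rfloor$. For each $r$, order the coordinates by decreasing $\lambda^r_i$, and let $S_{r,j}$ consist of the first $j$ of them. A *code* consists of integers $j_1,\dots,j_p\in\{0,\dots,n\}$ and a vector $z\in h\mathbb Z^n$ supported on $\bigcup_rS_{r,j_r}$. Its cost at $x$ is

$$\mathrm{cost}(x)=\|x-z\|^2+h^2\sum_rj_r .$$

Let $\Psi(x)$ be the least cost of any code. If $\|x\|\le B$, comparison with the zero code shows that an optimal code satisfies $\sum_rj_r\le K$ and $\|z\|\le2B$. Call a code with these two properties *short*.

For a short code there are at most $\binom{p+K}{K}$ choices of $(j_r)$. Given these, $z/h$ is an integer vector on at most $K$ prescribed coordinates, and $\|z/h\|_1\le\|z/h\|^2\le8k$. This leaves at most $2^K\binom{K+\lfloor8k\rfloor}{K}\le2^{12k}$ choices.

Now take any code, with excess $E=\mathrm{cost}(x)-\Psi(x)\ge0$, and fix $r$ and $j\ge1$. Raise $j_r$ to $\max(j_r,j)$, and on $S_{r,j}$ replace $z_i$ by the multiple of $h$ closest to $x_i$. The new cost is still at least $\Psi(x)$, so

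$$\sum_{i\in S_{r,j}}(x_i-z_i)^2\le E+jh^2+jh^2/4 .$$

Divide by $j$. The profile $\lambda^r$ is a convex combination of the uniform profiles on $S_{r,1},\dots,S_{r,n}$, hence

$$\|x-z\|^2_{\lambda^r}\le E+\tfrac58\rho.\tag{2}$$

For every short code and every $r$, introduce the score

$$\mathrm{cost}(x)+d_r(x)-\|x-z\|^2_{\lambda^r}$$

with the label of $w^r$. By (2), it is at least $\Psi(x)+d_r(x)-\frac58\rho$. For an optimal code it is at most $\Psi(x)+d_r(x)$. The winning score thus belongs to an $r$ whose distance is within $\frac58\rho$ of the smallest one. Its class is correct whenever $x$ has margin at least $\rho$.

Each score has the form $\|x-w\|^2+\beta$. After adding a common constant we have $\beta\ge0$, and the score is the squared Euclidean distance from $(x,0)$ to $(w,\sqrt\beta)$. Thus

$$P_1(p,k)\le p\cdot2^{12k}\binom{p+K}{K}=\exp\bigl(O(k\ln(2+p/k))\bigr).\tag{3}$$

### 3.2 Elimination of metric terms

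Lower bounds are easy for affine scores, since their receptive fields are convex. Two different profiles already destroy convexity. This section provides the means to restore it.

*Affine scores.* For integers $1\le t\le L$, let

$$U=\Bigl\{u\in\{0,1,2\}^L:\ \sum_lu_l=2t\Bigr\}.$$

Suppose that $P$ labeled affine scores assign class $+1$ to $u\in U$ exactly if $u$ has an entry $1$. The midpoint of two distinct points of $U\cap\{0,2\}^L$ lies in $U$ and has such an entry. By convexity, the two points have different winners. Hence

$$P\ge\binom Lt\ge(L/t)^t.\tag{4}$$

Midpoint arguments of this kind are standard; compare the hiding sets of [12].

*Balanced offsets.* Let $\varphi_1,\dots,\varphi_P$ be real functions on a finite set $\Omega$ with $|\Omega|\ge P$. Then there are a partition $\Omega_1,\dots,\Omega_P$ and numbers $\theta_1,\dots,\theta_P$ such that, for all $i$ and $j$,

$$|\Omega_j|\ge\frac{|\Omega|}{2P},\qquad\varphi_j(s)-\theta_j\le\varphi_i(s)-\theta_i\quad\text{for }s\in\Omega_j.\tag{5}$$

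This is the principle behind power diagrams with prescribed capacities [3]. To see it, fix part sizes of at least $\lfloor|\Omega|/P\rfloor$, and choose a partition with these sizes which minimizes $\sum_j\sum_{s\in\Omega_j}\varphi_j(s)$. Give the arc $j\to i$ the length $\min_{s\in\Omega_j}(\varphi_i(s)-\varphi_j(s))$. No cycle has negative length, since moving one element along each of its arcs would improve the partition. Let $\theta_i$ be the length of a shortest path from $1$ to $i$. Then $\theta_i-\theta_j$ is at most the length of $j\to i$, which is (5).

*Masks.* Consider scores (1). A *mask* for a vector $\gamma$, of size $m$ and mass $\kappa$, consists of nonnegative vectors $b^1,\dots,b^m$ with disjoint supports such that $Mb^l=\gamma$ and $\|b^l\|_1\le\kappa$ for all $l$.

We claim that a mask of size $m\ge6\ln(2P)$ has offsets $\theta_1,\dots,\theta_P$ with the following property. For every $j$ and every $\tau\in[\frac13,1]$, there is a vector $\xi$ supported on the mask such that

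$$M\xi^2=\tau\gamma,\qquad\|\xi\|^2\le\kappa,\qquad\|\xi\|_\infty^2\le\kappa/m,\tag{6}$$

$$\ell_j(\xi)-\theta_j\le\ell_i(\xi)-\theta_i\quad\text{for all }i.\tag{7}$$

For $s\in[-1,1]^m$, put $\xi(s)=m^{-1/2}\sum_ls_l\sqrt{b^l}$. This vector satisfies (6) with $\tau=\|s\|^2/m$. Apply (5) to the linear functions $\ell_i(\xi(s))$ on $\Omega=\{\pm1\}^m$. Then (7) holds for all $s$ in the convex hull of $\Omega_j$.

Let $\mu$ be the mean of $\Omega_j$. Subadditivity of entropy and Pinsker's inequality give $\ln|\Omega_j|\le m\ln2-\|\mu\|^2/2$. Hence $\|\mu\|^2\le2\ln(2P)\le m/3$. On the segment from $\mu$ to a point of $\Omega_j$, the quantity $\|s\|^2/m$ takes every value in $[\frac13,1]$. This proves the claim.

A mask thus lets us adjust $Mx^2$ in the direction $\gamma$. Up to fixed offsets, its effect on the linear terms favors whichever prototype we choose.

### 3.3 A fixed number of profiles

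We match (3) by two examples, one for small and one for large $p$. In both, we consider inputs with $x_0=0$ and take a reproducing network with $P$ scores of the form (1).

*An example with $q+1$ prototypes.* Let $m=\lfloor k/(16q^2)\rfloor\ge1$. Besides coordinate $0$, use $q$ blocks of $2qm$ coordinates each. For each block, place a prototype of class $+1$ at the origin, with the uniform profile on that block. Add a prototype $e^0/(2\sqrt q)$ of class $-1$ with profile $e^0$. Its distance is constantly $1/(4q)$.

An input has class $+1$ if some block has squared norm at most $m/4$. It has class $-1$ if all blocks have squared norm at least $3m/4$. In both cases the margin is at least $\rho=1/(8q)$. We take $B^2=2qm$, so that $B^2/\rho\le k$.

Split the block coordinates into $2qm$ transversals, each containing one coordinate from every block. Since $M$ has $q-1$ rows, each transversal supports a nonzero vector $v$ with $Mv=0$. Scale it so that $\|v\|_\infty=1$ and some entry equals $+1$. At least $m$ of these vectors, say $v^1,\dots,v^m$, have such an entry in the same block, say the first.

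Let $x^*$ have $m$ ones in each of the other blocks, outside the selected transversals, and zeros elsewhere. For $s,s'\in\{\pm1\}^m$, put

$$x(s,s')=x^*+\sum_{l=1}^m\Bigl(\frac{s_l+s_l'}2\sqrt{v^l_+}+\frac{s_l-s'_l}2\sqrt{v^l_-}\Bigr).$$

This point has squared norm at most $(q-1)m+qm\le B^2$. The squared norm of its first block is the number of positions where $s$ and $s'$ agree. Every other block has squared norm at least $m$.

Because $Mv^l_+=Mv^l_-$, the vector $Mx(s,s')^2$ is constant. The scores therefore split as $D_j=\varphi_j(s)+\psi_j(s')$, and we can use a rectangle argument as in [6, 11].

Assume $\ln(2P)\le m/32$, and apply (5) to the $\varphi_j$. Let $\Omega'_j$ be the set of $s'$ for which $j$ is the first minimizer of $\psi_i(s')+\theta_i$. Some $\Omega'_j$ has density at least $1/P$, and this $j$ wins on all of $\Omega_j\times\Omega'_j$. Apply (H) to $\Omega_j$ and each of $\Omega'_j$ and $-\Omega'_j$. The rectangle then contains a pair with at least $3m/4$ agreements and a pair with at most $m/4$. These have different classes, a contradiction. Thus

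$$\ln\bigl(2P_q(q+1,k)\bigr)>\frac1{32}\Bigl\lfloor\frac k{16q^2}\Bigr\rfloor.\tag{8}$$

*An example with many prototypes.* Let $N=p-1$. For $i=1,\dots,N$, use a prototype $e^i$ of class $+1$ with profile $e^i$. Add a prototype $e^0/2$ of class $-1$ with profile $e^0$. We call this network the *detector*, and take $\rho=1/8$ and $B^2=k/8$. With margin at least $\rho$, it outputs

$$+1\ \text{ if }|x_i-1|\le\tfrac13\text{ for some }i,\qquad-1\ \text{ if }|x_i-1|\ge\tfrac23\text{ for all }i.\tag{9}$$

Assume $k\ge80q$ and $p\ge8qk$, and put $t=\lfloor k/(80q)\rfloor$ and $L=\lfloor N/(2q)\rfloor$. Then $L\ge p/(8q)\ge k$ and $L/t\ge10p/k\ge80$. We show that $\ln(2P)\ge t\ln(L/t)$. The right-hand side is at most $L/6$, so we may assume $L\ge6\ln(2P)$.

Apply (T) to the $N$ columns of $M$, which lie in $\mathbb R^{q-1}$. This yields probability vectors $b^1,\dots,b^{2L}$ with disjoint supports and a common image $Mb^l=\gamma$. By Carathéodory's theorem, each can be chosen with at most $q$ nonzero entries, so $\omega_l=1/\|b^l\|_\infty\le q$.

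For $l\le L$, choose $z^l$ with $(z^l)^2=\omega_lb^l$ such that one entry is $+1$ and all others are nonpositive. The remaining vectors $b^{L+1},\dots,b^{2L}$ form a mask of size $L$ and mass $1$. Let $\theta_i$ be its offsets, put $\sigma^2=6qt$, and define the affine scores

$$\tilde D_i(u)=\sigma^2\langle a_i,\gamma\rangle+\sum_{l=1}^Lu_l\,\ell_i(z^l)+\sigma\theta_i+\beta_i .$$

Let $u\in U$, and let $j$ be its winner under these scores. Since $\sum_lu_l^2\omega_l\le4qt$, the number $\tau=1-\sigma^{-2}\sum_lu_l^2\omega_l$ lies in $[\frac13,1]$. Choose $\xi$ for $j$ and $\tau$ as in (6) and (7), and set

$$x=\sum_lu_lz^l+\sigma\xi .$$

The summands have disjoint supports, so $Mx^2=\sigma^2\gamma$. It follows that

$$D_i(x)=\tilde D_i(u)+\sigma\bigl(\ell_i(\xi)-\theta_i\bigr).$$

The index $j$ is the first minimizer of the first term and a minimizer of the second. Hence $j$ also wins at $x$.

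We have $\|x\|^2\le10qt\le B^2$, and the entries of $\sigma\xi$ have modulus at most $\sqrt{6qt/L}\le1/3$. If $u$ has an entry $1$, so does $x$. Otherwise every entry of $x$ equals $2$ or is at most $1/3$. By (9), prototype $j$ has class $+1$ exactly if $u$ has an entry $1$. So (4) applies to the scores $\tilde D_i$, and

$$\ln\bigl(2P_q(p,k)\bigr)\ge\Bigl\lfloor\frac k{80q}\Bigr\rfloor\ln(2+p/k)\qquad(k\ge80q,\ p\ge8qk).\tag{10}$$

For $q<p<8qk$, the factor $\ln(2+p/k)$ is bounded in terms of $q$, and (8) applies. Together with (3), this gives the first result.

**Theorem 1.** *There is an absolute constant $C$, and for every $q\ge1$ there are $c_q,k_q>0$, such that for all $p>q$ and $k\ge k_q$*

$$c_q\,k\ln(2+p/k)\ \le\ \ln P_q(p,k)\ \le\ C\,k\ln(2+p/k).$$

In the worst case, class-wise profiles thus improve on a global metric by at most a constant factor in the exponent. By (8), giving up just one of $q+1$ profiles can cost exponentially many prototypes.

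### 3.4 A growing number of profiles

We now ask how large the rank must be before this cost disappears.

*A sufficient rank.* Put $\epsilon=1/(3k)$ and $d=\lceil36k^2\ln(3pk)\rceil$. Let $I$ be the set of coordinates at which some profile exceeds $\epsilon$, so $|I|\le3pk$. Choose independent random sign vectors $g^i\in\{\pm1\}^d$ for $i\in I$. By Hoeffding's inequality, a given pair violates $|\langle g^i,g^{i'}\rangle|\le\epsilon d$ with probability at most $2(3pk)^{-2}$. Some choice therefore has no violation.

Let $G$ be the Gram matrix of these vectors, divided by $d$ and extended by zeros outside $I$. It has rank at most $d$, and $\|G\lambda^r-\lambda^r\|_\infty\le\epsilon$ for every $r$. The weights $\nu^r=G\lambda^r+(1,\dots,1)$ are positive. On the ball of radius $B$, the score $d_r(x)+\langle\nu^r-\lambda^r,x^2\rangle$ differs from $d_r(x)+\|x\|^2$ by at most $\rho/3$. These scores reproduce the network.

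Completing squares and adding a common constant turns them into $\|x-\tilde w^r\|^2_{\nu^r}+\beta_r$ with $\beta_r\ge0$. Choose $Z>\max_r\|\nu^r\|_1$. Give the auxiliary coordinate the weight $Z-\|\nu^r\|_1$, and use its prototype entry to produce $\beta_r$. After division by $Z$, the weights are profiles which depend affinely on $G\lambda^r$. Their rank is at most $d+1$, so

$$P_q(p,k)\le p\qquad\text{if }q\ge36k^2\ln(3pk)+2.\tag{11}$$

*A necessary rank.* We use the detector again. The reproducing network may now have distances $(x-w^j)^\top\Lambda^j(x-w^j)$ with arbitrary symmetric matrices spanning a space of dimension at most $q$. This includes matrix LVQ [14] with $q$ different matrices.

Let $c$ be a sufficiently small and $C$ a sufficiently large absolute constant. Assume that $t$ is an integer and

$$p\ge k^C,\qquad1\le t\le ck,\qquad q\le\frac{c\,k^2\ln p}{t^2\ln(k/t)}.\tag{12}$$

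We show that $P\ge p^{t/30}$, so we may assume $P\le p^k$. Put $\kappa=k/(320t)>4$ and $H=\lfloor p^{1/12}\rfloor$. Since $k\le p^{1/C}$ and $q\le k^2\ln p$, the choice of $C$ ensures

$$H\ge\max\{k^2,\ q+1,\ 6\ln(2P),\ p^{1/15}\}.$$

*Step 1: reduction to diagonal metrics.* Restrict the matrices to the coordinates $1,\dots,N$, and put $n'=4H^4$. We construct vectors $y^1,\dots,y^{n'}$ and distinct indices $\alpha_1,\dots,\alpha_{n'}$ in turn.

Let $\Pi$ be the orthogonal projection onto the span of all $\Lambda^jy^{l'}$ with $l'<l$. Its trace $\sum_\alpha\|\Pi e^\alpha\|^2$ is at most $qn'$. Hence some unused index $\alpha_l$ satisfies $\|\Pi e^{\alpha_l}\|^2\le qn'/(N-n')$. Set $y^l=e^{\alpha_l}-\Pi e^{\alpha_l}$.

Then $(y^l)^\top\Lambda^jy^{l'}=0$ for all $j$ and $l\ne l'$. On inputs $\sum_lx_ly^l$, the scores thus have the form (1) in $x\in\mathbb R^{n'}$, now with a matrix $M$ of $q$ rows. For $\|x\|^2\le k/16$, the Cauchy–Schwarz inequality gives

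$$\Bigl\|\sum_lx_l(y^l-e^{\alpha_l})\Bigr\|^2\le\frac k{16}\cdot\frac{q\,(n')^2}{N-n'}\le\frac{H^{10}}{H^{12}-1-4H^4}\le\frac1{36}.$$

In particular, the input has norm at most $\sqrt k/4+1/6\le B$. By (9), the scores assign to every $x$ with $\|x\|^2\le k/16$ the class

$$+1\ \text{ if some }x_l=1,\qquad-1\ \text{ if }|x_l-1|\ge\tfrac56\text{ for all }l.\tag{13}$$

*Step 2: dependencies among the columns.* Write $M_\alpha$ for the columns of $M$. A *representation* of $\alpha$ is a vector $v$ with fewer than $H$ nonzero entries such that

$$v_\alpha=0,\qquad Mv=M_\alpha,\qquad\|v\|_1\le\kappa .$$

Among any $H$ indices, one has a representation supported on the others. Otherwise, for each of these indices $\alpha$, we can separate $M_\alpha$ from $\kappa$ times the symmetric convex hull of the other $H-1$ columns. This gives a linear functional $\phi_\alpha$ with $\phi_\alpha(M_\alpha)=1$ and $|\phi_\alpha(M_{\alpha'})|<1/\kappa$ for the other indices $\alpha'$. The matrix $(\phi_\alpha(M_{\alpha'}))$ has rank at most $q$. By (A), its rank is at least

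$$\frac{c_0\,\kappa^2\ln H}{\ln\kappa}\ge\frac{c_0}{15\cdot320^2}\cdot\frac{k^2\ln p}{t^2\ln(k/t)},$$

which contradicts (12) for small $c$.

Next, among any $3H^4$ indices, one has $H^2$ representations with pairwise disjoint supports within this set. If one of the columns vanishes, we simply repeat the zero representation. Otherwise, suppose the statement fails. For each $\alpha$, take a maximal disjoint family of representations within the set, and let $F_\alpha$ be the union of their supports. Then $|F_\alpha|<H^3$.

The graph joining each $\alpha$ to the elements of $F_\alpha$ has average degree less than $2H^3$. By Turán's bound, it contains $H$ independent vertices. One of them, $\alpha$, has a representation supported on the others. This representation avoids $F_\alpha$, contrary to maximality.

*Step 3: one mask for each test coordinate.* Take an index $\alpha$ with $H^2$ disjoint representations $v$. Since $q+1\le H$, (T) partitions the points $Mv_-\in\mathbb R^q$ into $H$ parts whose convex hulls share a point $\gamma'$.

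In each part, apply the convex coefficients which yield $\gamma'$ to the vectors $v_-$ and to the vectors $v_+$. This gives nonnegative vectors $\bar v_-$ and $\bar v_+$ of $\ell_1$-norm at most $\kappa$ with

$$M\bar v_-=\gamma',\qquad M\bar v_+=\gamma'+M_\alpha=:\gamma .$$

The $H$ vectors $\bar v_+$ form a mask for $\gamma$ of size $H$ and mass $\kappa$. Using $\bar v_-$ from one part, put $z=e^\alpha-\sqrt{\bar v_-}$. Its support is disjoint from the mask, one entry is $+1$, and all others are nonpositive. Moreover, $Mz^2=\gamma$ and $\|z\|^2\le2\kappa$.

This uses at most $H^3$ coordinates. Since $n'=4H^4$, we can carry out the construction $H$ times on disjoint sets of coordinates. We obtain vectors $z^1,\dots,z^H$ with $M(z^l)^2=\gamma^l$, and for each $l$ a mask for $\gamma^l$ with offsets $\theta^l_i$.

*Step 4: elimination.* Take $U$ with $L=H$, and define the affine scores

$$\tilde D_i(u)=\beta_i+\sum_{l=1}^Hu_l\Bigl(4\langle a_i,\gamma^l\rangle+\ell_i(z^l)+\sqrt3\,\theta^l_i\Bigr).$$

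Let $j$ win at $u\in U$. Put $\tau_l=1$ if $u_l\le1$, and $\tau_l=\frac13$ if $u_l=2$. In all cases, $u_l^2(1+3\tau_l)=4u_l$. Choose $\xi^l$ in the $l$th mask for $j$ and $\tau_l$, and set

$$x=\sum_lu_l\bigl(z^l+\sqrt3\,\xi^l\bigr).$$

Then $Mx^2=4\sum_lu_l\gamma^l$, which is linear in $u$. Consequently

$$D_i(x)=\tilde D_i(u)+\sqrt3\sum_lu_l\bigl(\ell_i(\xi^l)-\theta^l_i\bigr).$$

Since all $u_l\ge0$, (7) shows that $j$ wins at $x$.

Masks with $u_l=0$ contribute nothing to the norm, and $\|x\|^2\le4t\cdot5\kappa=k/16$. The entries of $x$ on the masks have modulus at most $\sqrt{12\kappa/H}\le1/6$. By (13), prototype $j$ has class $+1$ exactly if $u$ has an entry $1$. Now (4) and $t\le\sqrt H$ give

$$P\ge(H/t)^t\ge H^{t/2}\ge p^{t/30}.$$

Together with (11), this proves the second result.

**Theorem 2.** *If $q\ge36k^2\ln(3pk)+2$, then $P_q(p,k)\le p$. Conversely, there are absolute constants $c,C>0$ such that, for $p\ge k^C$ and every integer $1\le t\le ck$,*

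$$q\le\frac{c\,k^2\ln p}{t^2\ln(k/t)}\qquad\text{implies}\qquad P_q(p,k)\ge p^{t/30}.$$

*The lower bound also holds for networks with full symmetric matrices spanning a space of dimension at most $q$.*

Two choices of $t$ are of particular interest when $k$ is large and $p\ge k^C$. For $t=\lfloor ck\rfloor$, the theorem and (3) give $P_q(p,k)=p^{\Theta(k)}$ for all $q\le\ln p$, with absolute constants. For constant $t$, they show that any fixed polynomial bound on the number of prototypes requires rank $\Omega(k^2\ln p/\ln k)$. Rank $O(k^2\ln p)$ already suffices without additional prototypes.

## 4 Discussion

We have determined how much the prototype-wise relevance terms of [8] can save at a given margin. The saving is bounded independently of the input dimension, and the order of the exponent is attained against every fixed number of shared profiles. In the worst case, a polynomial bound for local networks thus cannot be recovered by converting them into global or class-wise networks and counting prototypes. Linear sharing does work, but for $p$ above a fixed power of $B^2/\rho$, only once the basis has about $(B^2/\rho)^2\ln p$ elements.

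The lower bounds concern agreement on the whole margin region. Approximation under a fixed distribution may be cheaper. The upper bounds use an auxiliary coordinate and need not preserve the radius of the prototypes or the normalized margin.

Three questions remain open. The factor $\ln k$ in Theorem 2 comes from the gap between (A) and the random matrices used for (11). We do not know the correct exponent when $q$ lies between $\ln p$ and $k^2\ln p$. Finally, (11) uses linear combinations of profiles, and a polynomial-size network may need far more than $k^2\ln p$ profiles if each prototype must take one of them unchanged.

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing* 18:3–15, 2009.

[2] M. Anthony. Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094, 2026.

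[3] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20:61–76, 1998.

[4] P. A. Chou, T. Lookabaugh, R. M. Gray. Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 37:31–42, 1989.

[5] K. Crammer, R. Gilad-Bachrach, A. Navot, N. Tishby. Margin analysis of the LVQ algorithm. *NIPS*, 2002.

[6] M. DiCicco, V. Podolskii, D. Reichman. Nearest neighbor complexity and Boolean circuits. *ITCS*, 2025.

[7] P. Hajnal, Z. Liu, G. Turán. Nearest neighbor representations of Boolean functions. *Information and Computation* 285, 2022.

[8] B. Hammer, F.-M. Schleif, T. Villmann. On the generalization ability of prototype-based classifiers with local relevance determination. Technical report, Clausthal University of Technology, 2005.

[9] B. Hammer, M. Strickert, T. Villmann. On the generalization ability of GRLVQ networks. *Neural Processing Letters* 21:109–120, 2005.

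[10] B. Hammer, T. Villmann. Generalized relevance learning vector quantization. *Neural Networks* 15:1059–1068, 2002.

[11] K. A. Hansen, V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. *Information and Computation* 240:56–73, 2015.

[12] V. Kaibel, S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154:407–425, 2015.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188, 1989.

[14] P. Schneider, M. Biehl, B. Hammer. Adaptive relevance matrices in learning vector quantization. *Neural Computation* 21:3532–3561, 2009.

[15] Y. Shi, A. Bellet, F. Sha. Sparse compositional metric learning. *AAAI*, 2014.

[16] H. Tverberg. A generalization of Radon's theorem. *Journal of the London Mathematical Society* 41:123–128, 1966.

[17] J. Wang, A. Woznica, A. Kalousis. Parametric local metric learning for nearest neighbor classification. *NIPS*, 2012.
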